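# The Limits of Debiasing: Which Additive Models Can Be Falsified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariate distribution is known, the debiased score test of Dhawan, Guo and Shah checks additivity of a conditional mean with no rate condition on the fitted null model. For other links and losses a rate condition remains. We ask whether any test can do without it. For models specified by a convex loss and a list of permitted interactions, we determine exactly when every alternative can be detected by a valid test. Among additive models, this happens only for a mean or the logarithm of a mean. For logistic and probit additive models in $d$ covariates, it is the smooth interactions that escape detection. If $s>d-1$, every null regression function bounded away from zero and one is the centre of a Hölder $C^s$ ball against which no valid test has power, at any sample size. If $s<d-1$, a generic perturbation is detectable. For tests that average a score, the threshold is $(d-1)/2$. For quantile regression we find the sharp size below which all interactions are undetectable. For the log link we construct a paired score that is exactly centred under the null and matches the oracle score test whenever the fit is consistent.

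## 1 Introduction

A goodness-of-fit test rejects a conjunction: the model, together with whatever was assumed in order to calibrate the test. In semiparametric problems the extra assumption is usually that the null model can be estimated quickly. To interpret a rejection, it helps to know whether the data could have contradicted the model alone.

Dhawan, Guo and Shah (2026), henceforth DGS, test whether the minimiser $f^*$ of a risk $\mathbb E\,\ell(f(X),Y)$ lies in a linear class $\mathcal F$, such as the additive functions. Their debiased score test (DST) fits $\hat f\in\mathcal F$ and hunts for a promising direction. It removes from this direction its weighted projection onto $\mathcal F$, leaving $\xi$, and averages $\ell'(\hat f(X),Y)\,\xi(X)$.

Their Assumption 5 contains two rate conditions. The first involves the error of the debiasing step, and some condition of this kind is needed when the law of $X$ is unknown (Shah and Peters, 2020). The second is imposed whenever the smoothed score is nonlinear. It essentially asks that $\hat f$ converge faster than $n^{-1/4}$, however well the debiasing is done.

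Suppose then that the law of $X$ is known, so that all projections can be computed exactly. **Which of these models can now be falsified without further assumptions, and which departures from the others remain invisible?**

Theorem 1 answers the first question for general losses and interaction structures. Theorems 2–4 address the second. The table summarises the position for an additive model in $d$ covariates and a small generic departure with Hölder smoothness $s$. The first three rows refer to a binary response and the last to a location model.

| Model | $s<(d-1)/2$ | $(d-1)/2<s<d-1$ | $s>d-1$ |
|---|---|---|---|
| Identity link | detected by a score | detected by a score | detected by a score |
| Log link | detected by a score | detectable, but by no score | detectable, but by no score |
| Logit or probit link | detected by a score | detectable, but by no score | undetectable |
| Quantile | undetectable | undetectable | undetectable |

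The threshold $d-1$ comes from a representation theorem. For $s>d-1$, every function close enough in $C^s$ to a null regression function bounded away from zero and one is a limit of functions
$$x\mapsto \mathbb P\{V_1(x_1)+\dots+V_d(x_d)>0\}$$
with independent summands. For $s<d-1$ this fails.

Section 2 defines detectability and introduces a device for hiding alternatives and a test for the log link. Section 3 sets out the applications, and Section 4 contains the main results. We conclude with a discussion in Section 5. Proofs are in the appendices.

### 1.1 Related work

Shah and Peters (2020) show that conditional independence is untestable with a continuous conditioning variable. Knowing the covariate law restores testability of conditional independence (Candès et al., 2018), conditional mean independence (Zhang and Janson, 2020) and absence of interaction on the additive scale (Vansteelandt et al., 2008). Our results determine how far this remedy extends. Abstract criteria for testability are given by Dembo and Peres (1994) and Larsson, Ramdas and Ruf (2026). They involve closures of the null, and most of our work lies in finding out what these closures contain.

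Jin and Syrgkanis (2025) prove that a squared nuisance error is unavoidable in structure-agnostic estimation for a class of nonlinear scores. Higher-order corrections relax the $n^{-1/4}$ condition in several settings (Robins et al., 2008; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024; Escanciano and Terschuur, 2026). These results concern rates over shrinking neighbourhoods or smoothness classes. Our impossibility results concern fixed alternatives at every sample size.

Several of our tools are borrowed. Proposition 1 adapts a randomisation argument familiar from Robins and Ritov (1997), Barber (2020) and, for medians, Medarametla and Candès (2021). The special role of linear and exponential links under omitted covariates is due to Gail, Wieand and Piantadosi (1984). The functional equations in Theorem 1 are those of the Kolmogorov–Nagumo–de Finetti theory of means (Hardy, Littlewood and Pólya, 1952).

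It is also known that changes of scale or latent heterogeneity can imitate particular interactions (Loftus, 1978; Allison, 1999), and that monotonicity yields a latent index representation (Vytlacil, 2002). The digit coding and entropy count in Theorem 2 follow ideas from the superposition literature (Vitushkin, 1954; Schmidt-Hieber, 2021). Theorem 3 uses the random-sign argument of Bohnenblust and Hille (1931), and for $d=2$ its exponent parallels a result of Alon (2002) on majority margins. To our knowledge, the classification and the thresholds for detectability are new.

## 2 Detectability

Throughout, $X$ takes values in $[0,1)^d$, $d\ge2$, and has a known density $p$ bounded away from zero and infinity. Integrals and $L^q$ norms over the cube refer to Lebesgue measure, and all functions are measurable. We write $P_x$ for the law of $Y$ given $X=x$ under $P$.

Let $\ell(\eta,y)$ be convex in $\eta$, with subgradient $\ell'$. Let $\mathcal Q$ be a class of response distributions for which the smoothed score
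$$\phi(\eta,Q):=\int\ell'(\eta,y)\,Q(dy)$$
has a unique zero $T(Q)$.

Let $\mathcal S$ be a nonempty family of nonempty proper subsets of $\{1,\dots,d\}$, none containing another, and put
$$\mathcal F:=\Big\{x\mapsto\sum_{S\in\mathcal S}f_S(x_S)\Big\}.$$
The *additive* model has $\mathcal S=\{\{1\},\dots,\{d\}\}$. Let $\mathcal P$ contain the distributions with $P_x\in\mathcal Q$ for all $x$. The null $\mathcal P_0\subset\mathcal P$ contains those for which $x\mapsto T(P_x)$ agrees almost everywhere with a member of $\mathcal F$.

A distribution $P$ is **undetectable** if, for every $n$ and every $[0,1]$-valued test $\psi$ based on $n$ independent observations,
$$\mathbb E_P\psi\le\sup_{P'\in\mathcal P_0}\mathbb E_{P'}\psi. \tag{1}$$
Otherwise it is **detectable**. In that case, repeating $\psi$ on independent batches gives tests whose size tends to zero and whose power at $P$ tends to one. The model is **falsifiable** if every $P\in\mathcal P\setminus\mathcal P_0$ is detectable.

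### 2.1 Hiding

The fine digits of a continuous covariate can carry an unobserved label. Throughout, $U=(U_1,\dots,U_d)$ denotes a vector of independent uniform labels.

**Proposition 1.** *Suppose that $P_x=\int_{[0,1)^d}R_{x,u}\,du$ for a kernel with $R_{x,u}\in\mathcal Q$ and*
$$T(R_{x,u})=\sum_{S\in\mathcal S}f_S(x_S,u_S).$$
*Then $P$ is undetectable. If $|T(R_{x,u})|\le B$, then (1) holds with the supremum restricted to nulls satisfying $|T(P'_x)|\le B$.*

### 2.2 Testing

Consider the additive model, and treat $\hat f\in\mathcal F$ and $\xi$ as fixed functions obtained from an auxiliary sample. For the identity link, exact debiasing gives $\mathbb E[\xi(X)\{Y-\hat f(X)\}]=0$ under every null, however poor $\hat f$ is. For the log link, we can obtain the same exactness from pairs of observations.

Exact debiasing with weight $e^{\hat f}$ means that
$$\mathbb E\{e^{\hat f(X)}\xi(X)\mid X_j\}=0,\qquad j=1,\dots,d. \tag{2}$$
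Put $H:=p\,e^{\hat f}\xi$. Let $\bar H_j$ be the integral of $H$ over $x_{j+1},\dots,x_d$, and let $H_j:=\bar H_j-\bar H_{j-1}$. Define
$$k(x,x'):=H(x)-\sum_{j=2}^dH_j(x_1,\dots,x_{j-1},x_j').$$
Given observations $(X^i,Y^i)_{i=1}^n$, set $Z^i:=Y^ie^{-\hat f(X^i)}/p(X^i)$. The *paired score* is
$$\hat\Psi_n:=\frac1{n(n-1)}\sum_{i\ne i'}Z^iZ^{i'}k(X^i,X^{i'})-\frac1n\sum_{i=1}^ne^{\hat f(X^i)}\xi(X^i).$$
It exchanges coordinates between observations, as classical U-statistic tests of independence do.

**Proposition 2.** *Suppose that (2) holds, and that $|\hat f|$, $|\xi|$ and $\mathbb E(Y^2\mid X)$ are at most $C$.*

*(a) If $\mathbb E(Y\mid X)=e^{f(X)}$ for any additive $f$, then $\mathbb E\hat\Psi_n=0$.*

*(b) Suppose that $\mathbb E(Y\mid X)=e^{f(X)+g(X)}$, with $f$ additive and $|f|,|g|\le C$. Put $\delta:=\|\hat f-f\|_2+\|g\|_2$. Then, for a constant $C'$ depending only on $C$, $d$ and $p$,*
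$$\Big\|\sqrt n\,\hat\Psi_n-\frac1{\sqrt n}\sum_{i=1}^n\xi(X^i)\{Y^i-e^{f(X^i)}\}\Big\|_{L^2(P)}\le C'\big\{(1+\sqrt n\|g\|_2)\,\delta+n^{-1/2}\big\}.$$

Under the null and under root-$n$ alternatives, the paired score is therefore asymptotically equivalent to the oracle score as soon as $\|\hat f-f\|_2\to0$. No rate is needed.

## 3 Applications

### 3.1 Testing conditional mean specification

For an inverse link $\mu$, take $\ell'(\eta,y)=\mu(\eta)-y$. The null states that $m(x):=\mathbb E(Y\mid X=x)$ equals $\mu(f(x))$ for some $f\in\mathcal F$.

For a binary response, let $\mathcal Q$ be the nondegenerate Bernoulli laws, and identify $P$ with $m$. Call $\mu$ *sigmoidal* if it is a continuous increasing bijection from $\mathbb R$ to $(0,1)$. This covers the logit, probit and complementary log-log links. Let $\mathcal D$ be the $L^1$ closure of the functions
$$x\mapsto\mathbb P\Big\{\sum_{j=1}^dv_j(x_j,U_j)>0\Big\}, \tag{3}$$
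where the $v_j$ are real-valued. For $d=2$, (3) is the probability that a die chosen by $x_1$ beats an independent die chosen by $x_2$.

**Proposition 3.** *In the additive model with binary response and sigmoidal $\mu$, a function $m:[0,1)^d\to[0,1]$ is undetectable if and only if $m\in\mathcal D$.*

The set $\mathcal D$ does not depend on $\mu$. In particular, no valid test of the logistic additive model has power against any probit additive model.

#### 3.1.1 Detecting treatment effect heterogeneity

Let $X=(A,Z,Z')$, with a continuous treatment $A$. The hypothesis that $Z$ does not modify the treatment effect on the link scale, holding $Z'$ fixed, is
$$m(a,z,z')=\mu\{f_0(z,z')+f_1(a,z')\}.$$
The two sets in $\mathcal S$ overlap when $Z'$ is present and are disjoint when it is absent.

### 3.2 Testing conditional quantile specification

For $\tau\in(0,1)$, take $\ell'(\eta,y)=\mathbf 1\{y\le\eta\}-\tau$. Let $\mathcal Q$ contain the laws whose distribution functions are continuous and strictly increasing on $\mathbb R$. Then $T(Q)$ is the $\tau$-quantile of $Q$.

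## 4 Theory

### 4.1 Regularity conditions

**Assumption 1.** The class $\mathcal Q$ is convex, and $I:=T(\mathcal Q)$ is a nonempty open interval. Each $\phi(\cdot,Q)$ is continuous, and $\sup_{Q\in\mathcal Q}\int\ell'(\eta,y)^2\,Q(dy)<\infty$ for each $\eta$.

This holds in the binary and quantile settings above. For the identity link with a real response, one may take all laws with second moment strictly below a fixed constant. For the log link, take those among them that are supported on $[0,\infty)$ and have positive mean.

For $s>0$, put $q:=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of $g$ of order $0,\dots,q$ and the $(s-q)$-Hölder constants of those of order $q$.

### 4.2 Main results

**Theorem 1 (Falsifiable models).** *Under Assumption 1, the model is falsifiable if and only if there are a function $b$ with $\sup_{Q\in\mathcal Q}\int b^2\,dQ<\infty$ and a continuous strictly increasing $\mu:I\to\mathbb R$ such that*
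$$\mu(T(Q))=\int b\,dQ\qquad\text{for all }Q\in\mathcal Q,$$
*where $\mu$ is*

1. *otherwise unrestricted, if $\mathcal S$ contains one set;*
2. *affine or of the form $a+a'e^{c\eta}$, if $\mathcal S$ contains several sets and they are pairwise disjoint;*
3. *affine, if two sets in $\mathcal S$ overlap.*

Theorem 1 leaves open the possibility that undetectable alternatives are rare. For sigmoidal links they include every sufficiently small smooth departure.

**Theorem 2 (Smoothness threshold for tests).** *Consider the additive model with binary response and sigmoidal $\mu$. Let $m_0$ be a null regression function with $\kappa\le m_0\le1-\kappa$, where $0<\kappa<1/2$.*

*(a) If $s>d-1$, there is $c=c(d,s)>0$ such that $m_0+g$ is undetectable whenever $\|g\|_{C^s}\le c\kappa^d$.*

*(b) If $s<d-1$, then $m_0+g$ is detectable for all $g$ in an open dense subset of $\{g:\|g\|_{C^s}<\kappa\}$.*

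*(c) Suppose that the additive components of $\mu^{-1}(m_0)$ are constant on each of $K$ equal intervals. There is $B<\infty$ such that, for every $g$ constant on the resulting $K^d$ cells with*
$$\|g\|_\infty\le\tfrac14\,\{\kappa/(2d)\}^d\,K^{-(d-1)},$$
*the function $m_0+g$ is undetectable even when the null is restricted to $\|f\|_\infty\le B$.*

For logit and probit links, Assumption 6 of DGS holds uniformly over the restricted null in (c). Their regularity conditions therefore cannot take the place of their rate condition.

Next we consider statistics that are linear in the test sample. Say that **a score detects** $P$ if there is a bounded function $\sigma$ with $\mathbb E_P\,\sigma(X,Y)>0$ and $\mathbb E_{P'}\,\sigma(X,Y)\le0$ for all $P'\in\mathcal P_0$. A hunt must find such a function if the validity of the second-stage average is not to depend on the accuracy of the first stage.

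**Theorem 3 (Smoothness threshold for scores).** *Consider the additive model with binary response, where $\mu$ is sigmoidal or $\mu=\exp$. Let $m_0$ be null with $\kappa\le m_0\le1-\kappa$, where $0<\kappa<1/2$.*

*(a) If $s>(d-1)/2$, there is $c=c(d,s)>0$ such that no score detects $m_0+g$ whenever $\|g\|_{C^s}\le c\kappa$.*

*(b) If $s<(d-1)/2$, then a score detects $m_0+g$ for all $g$ in an open dense subset of $\{g:\|g\|_{C^s}<\kappa\}$.*

Thus the pairs in Proposition 2 cannot be replaced by single observations.

For quantiles, the size of the interaction matters and its smoothness does not. For the distribution function $F$ of a law in $\mathcal Q$, define
$$\delta_\tau(F):=\min_{0<u<1}\big\{F^{-1}(\tau+(1-\tau)u)-F^{-1}(\tau u)\big\}>0.$$
The minimum exists because the expression is continuous, positive and divergent at both ends.

**Theorem 4 (Quantile regression).** *In the setting of Section 3.2, with any $\mathcal S$, let $Y=f(X)+g(X)+\varepsilon$. Here $f\in\mathcal F$, and $\varepsilon\sim F$ is independent of $X$.*

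*(a) If $\sup g-\inf g<\delta_\tau(F)$, this distribution is undetectable.*

*(b) For every $\delta>\delta_\tau(F)$, it is detectable for some $g$ taking values in $\{0,\delta\}$.*

For the median, $\delta_{1/2}(F)$ is the length of the shortest interval carrying half of the noise distribution. For Gaussian noise it is the interquartile range, about $1.35$ standard deviations.

### 4.3 Examples

**Product interactions.** DGS simulate binary responses with $m(x)=\mu\{\sin(2x_1)+t\,x_1x_3\}$, using logit and probit links. Restrict the covariates to any bounded box. By Theorem 2(a), there is $t_0>0$, not depending on $n$, such that this alternative is undetectable for $|t|\le t_0$. Power against it must come from calibrating over a smaller null, as the DST does.

**Monotone alternatives.** For $d=2$ and sigmoidal $\mu$, Lemma S1 shows that every $m$ that is continuous and nondecreasing in $x_1$ is undetectable. This includes $\mu(x_1+x_2+\gamma x_1x_2)$ for all $\gamma\ge0$.

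**A crossover interaction.** Let $d=2$ and let $\mu$ be sigmoidal. Let $m$ equal $1/2+\theta$ on the two diagonal quadrants and $1/2-\theta$ on the others, where $\theta\ge0$. Then *$m$ is undetectable if and only if $\theta\le1/6$.* At the boundary, the ratio of odds ratios is $16$.

For $\theta=1/6$, use Efron's dice. Let $x_1$ choose between $(0,0,4,4,4,4)$ and $(2,2,2,2,6,6)$, and let $x_2$ choose between $(3,3,3,3,3,3)$ and $(1,1,1,5,5,5)$. Randomising the first choice gives every smaller $\theta$.

Conversely, suppose that $m\in\mathcal D$. Averaging over quadrants shows that its table is a limit of tables $\mathbb P(V_a>V'_{a'})$, $a,a'\in\{0,1\}$, for independent variables. Subtracting a small positive continuous variable from each $V_a$ removes ties. The four events $V_0>V_0'$, $V_0'>V_1$, $V_1>V_1'$ and $V_1'>V_0$ then have probabilities tending to $1/2+\theta$. Usiskin (1964) proved that, for four independent variables, the smallest probability in such a cycle is at most $2/3$.

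**Effect modification and significance.** By Theorem 1, the hypothesis of Section 3.1.1 is falsifiable only on the mean scale when $Z'$ is present. When $Z'$ is absent, it is falsifiable on the log scale too. Taking one set in $\mathcal S$ shows that conditional mean independence is falsifiable, while conditional quantile independence is not.

## 5 Discussion

The second rate condition of DGS has a different status in different models. For the log-additive model with known design, a paired score removes it at no asymptotic cost. For logistic, probit and quantile additive models, every test must restrict the null in order to have power against small smooth interactions. The impossibility statements remain true when $p$ is unknown, since the null is then larger. The positive statements use knowledge of $p$.

We have not treated the endpoints $s=d-1$ and $s=(d-1)/2$. Also, the nulls used in Theorem 2(a) obey no common bound, unlike those in Theorem 2(c). It would be useful to describe the undetectable set under a prescribed bound.

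## A Proofs of results in Sections 2 and 3

We use freely that one uniform label can be split into several independent uniform labels.

### A.1 Lemmas

**Lemma S1 (Monotone functions of an index).** *Let $G:\mathbb R\times[0,1)\to[0,1]$ be continuous and nondecreasing in its first argument. For any $v_1,\dots,v_{d-1}$, the function*
$$x\mapsto\mathbb E\,G\Big(\sum_{j<d}v_j(x_j,U_j),\,x_d\Big)$$
*belongs to $\mathcal D$.*

*Proof.* Put $v_d(x_d,u):=-\inf\{t:G(t,x_d)>u\}\in[-\infty,\infty]$. For real $t$, we have $t+v_d(x_d,u)>0$ exactly when $G(t,x_d)>u$. Hence $\mathbb P\{t+v_d(x_d,U_d)>0\}=G(t,x_d)$. Truncate $v_d$ to $[-A,A]$, let $A\to\infty$, and apply dominated convergence. ∎

Since the labels are independent, they cannot agree on a common mixture component. The next lemma is a substitute for convexity.

**Lemma S2 (Mixing).** *Let $\pi_0,\dots,\pi_L\ge0$ sum to one. There is a constant $c_0\in[0,1-\sum_l\pi_l^d]$, depending only on $d$ and the weights, such that*
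$$c_0+\sum_{l=0}^L\pi_l^d\,m_l\in\mathcal D\qquad\text{for all }m_0,\dots,m_L\in\mathcal D.$$

*Proof.* As $\mathcal D$ is closed, we may assume that $m_l$ has the form (3), with functions $v_j^{(l)}$. Attach to coordinate $j$ a further independent label $J_j$ with law $\pi$, and set
$$D:=\sum_{j<d}(L+1)^{j-1}(J_j-J_d).$$
This is a sum of functions of single labels. It vanishes only when all the $J_j$ agree: if $j$ is the first index with $J_j\ne J_d$, then $(L+1)^j$ does not divide $D$. Therefore, as $A\to\infty$,
$$\mathbb P\Big\{AD+\sum_jv_j^{(J_j)}(x_j,U_j)>0\Big\}\to\mathbb P(D>0)+\sum_l\pi_l^d\,m_l(x)$$
for every $x$, and hence in $L^1$. Take $c_0=\mathbb P(D>0)$. ∎

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

Divide each axis into $M$ equal intervals, and give each of the $dM$ intervals an independent uniform label. Let $u_j(x_j)$ be the label of the interval on axis $j$ that contains $x_j$. For every realisation of the labels, the kernel $x\mapsto R_{x,u(x)}$ defines a null distribution. It obeys the bound $B$ if $R$ does.

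Suppose that no two of $X^1,\dots,X^n$ share an interval on any axis. Given the covariates, the vectors $u(X^i)$ are then independent and uniform. After averaging over labels, the responses are therefore independent with laws $P_{X^i}$. The excluded event has probability at most $dn^2\|p\|_\infty/M$. Hence $\mathbb E_P\psi$ exceeds an average of null rejection probabilities by at most this amount. Let $M\to\infty$. ∎

#### A.2.2 Proof of Proposition 2

By (2), all one-dimensional marginals of $H$ vanish. Thus $\bar H_1=0$ and $H=\sum_{j\ge2}H_j$. Moreover, $H_j$ integrates to zero both over $x_j$ and over $(x_1,\dots,x_{j-1})$. Consequently
$$\int k(x,x')\,dx'=H(x),\qquad\int k(x,x')\,dx=0. \tag{4}$$
Put $r:=me^{-\hat f}$. The second term of $\hat\Psi_n$ has mean $\int H=0$, so
$$\mathbb E\hat\Psi_n=\Psi(r):=\iint k(x,x')\,r(x)r(x')\,dx\,dx'.$$

(a) Under the null, $r$ is a product of univariate functions. Exchanging $x_j$ and $x_j'$ leaves $r(x)r(x')$ unchanged and turns $H_j(x_1,\dots,x_{j-1},x_j')$ into $H_j(x_1,\dots,x_j)$. Summing over $j$ gives $\Psi(r)=0$.

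(b) Put $r_0:=e^{f-\hat f}$. Then $\|r-r_0\|_2=O(\|g\|_2)$, while $\|r-1\|_2$ and $\|r_0-1\|_2$ are $O(\delta)$. Since $\Psi(r_0)=0$ and $k$ is bounded, (4) gives
$$\Psi(r)=\iint k\,\{(r-r_0)\otimes r+r_0\otimes(r-r_0)\}=\int H(r-r_0)+O(\|g\|_2\,\delta).$$
The leading term is $\mathbb E[\xi(X)\{Y-e^{f(X)}\}]$, the mean of the oracle summand.

It remains to compare the centred statistics. In the Hoeffding decomposition of $\hat\Psi_n$, the degenerate part has variance $O(n^{-2})$. The linear part is the centred average of
$$Z\int\{k(X,x')+k(x',X)\}\,r(x')\,dx'-e^{\hat f(X)}\xi(X).$$
By (4) and the identity $ZH(X)=Y\xi(X)$, this equals $\xi(X)\{Y-e^{\hat f(X)}\}+O(\delta)|Z|$. It thus differs from the oracle summand by $O(\delta)$ in $L^2(P)$. Adding the three errors and multiplying by $\sqrt n$ gives the bound. ∎

#### A.2.3 Proof of Proposition 3

The undetectable set is closed in $L^1$, because the total variation distance between two laws of $n$ observations is at most $n\|p\|_\infty\|m-m'\|_1$. Write $W_x$ for the sum in (3). By Proposition 1, the function $x\mapsto\mathbb E\,\mu(AW_x-\sqrt A)$ is undetectable. It converges pointwise to $\mathbb P(W_x>0)$ as $A\to\infty$. Hence every member of $\mathcal D$ is undetectable.

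Conversely, $\mathcal D$ contains the null, by Lemma S1 with $G(t,x_d)=\mu(t+f_d(x_d))$. Let $\Pi_K$ average a function over each of the $K^d$ cells of side $1/K$. Then $\Pi_K\mathcal D\subset\mathcal D$, since the label $U_j$ can be used to resample $x_j$ uniformly within its interval.

Now let $m\notin\mathcal D$. Since $\Pi_Km\to m$ in $L^1$, some $\Pi_Km$ is at positive distance from $\mathcal D$, and hence from $\{\Pi_Km':m'\text{ null}\}$. The finitely many cell averages are expectations of the bounded variables $K^d\,Y\mathbf 1\{X\in\text{cell}\}/p(X)$. They can be estimated uniformly consistently, so $m$ is detectable. ∎

## B Proofs of results in Section 4

### B.1 Lemmas

Fix $s$, recall that $q=\lceil s\rceil-1$, and put $M_l:=(q+1)2^l$ and $N_l:=M_l^{d-1}$. On each dyadic interval of length $2^{-l}$, take the $q+1$ Bernstein polynomials of degree $q$, extended by zero. Enumerate these functions as $B_{l,0},\dots,B_{l,M_l-1}$. They are nonnegative and sum to one. For $\mathbf k=(k_1,\dots,k_{d-1})$, write $B_{l,\mathbf k}(x):=\prod_{j<d}B_{l,k_j}(x_j)$.

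**Lemma S3 (Multiscale expansion).** *Every $g\in C^s$ is a uniformly convergent sum $\sum_{l\ge0}g_l$, where*
$$g_l(x)=\sum_{\mathbf k}c_{l,\mathbf k}(x_d)B_{l,\mathbf k}(x),\qquad\|c_{l,\mathbf k}\|_\infty\le C(d,s)\,\|g\|_{C^s}\,2^{-ls}.$$

*Proof.* For fixed $x_d$, and on each dyadic cube of side $2^{-l}$ in the other coordinates, let $t_l$ be the Taylor polynomial of $g$ of degree $q$ at the centre. Then $\|g-t_l\|_\infty\le C\|g\|_{C^s}2^{-ls}$. Put $g_0=t_0$ and $g_l=t_l-t_{l-1}$. On each such cube, $g_l$ is a polynomial of degree at most $q$ and is bounded by $C\|g\|_{C^s}2^{-ls}$. After rescaling the cube, equivalence of norms in finite dimensions bounds its Bernstein coefficients. ∎

For signs $\omega\in\{-1,1\}^{K^d}$, let $h_\omega$ equal $\omega_{\mathbf a}$ on the cell $(\mathbf a+[0,1)^d)/K$.

**Lemma S4 (Sign patterns).** *Let $r:=\max_{S\in\mathcal S}|S|$ and $K\ge2$. There is a constant $C=C(d)$ such that the following hold.*

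*(a) On a product grid with $K$ points per axis, the functions $\mathbf 1\{f>0\}$, $f\in\mathcal F$, form at most $\exp(CK^r\log K)$ patterns.*

*(b) There is $\omega$ with*
$$\sup_{f\in\mathcal F}\Big|\int h_\omega\mathbf 1\{f>0\}\Big|\le C(K^{r-d}\log K)^{1/2}.$$

*Proof.* (a) The restrictions of $\mathcal F$ to the grid form a vector space of dimension $v\le|\mathcal S|K^r$. The positivity sets of such a space have VC dimension at most $v$. By Sauer's lemma there are at most $(K^d+1)^v$ of them.

(b) The integral is the average over $u\in[0,1)^d$ of
$$K^{-d}\sum_{\mathbf a}\omega_{\mathbf a}\mathbf 1\{f((\mathbf a+u)/K)>0\}.$$
The set of possible patterns, indexed by $\mathbf a$, does not depend on $u$. Choose independent uniform signs, and apply Hoeffding's inequality with a union bound over the patterns in (a). ∎

We shall also use the following perturbations. Fix a smooth function $\chi$ with integral one and compact support in $(0,1)^d$, and put
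$$b_\omega(x):=K^{-s}\sum_{\mathbf a}\omega_{\mathbf a}\,\chi(Kx-\mathbf a). \tag{5}$$
Then $\|b_\omega\|_{C^s}$ is bounded uniformly in $K$ and $\omega$, and $\Pi_Kb_\omega=K^{-s}h_\omega$.

### B.2 Proofs

#### B.2.1 Proof of Theorem 1

Call $N\subset\{1,\dots,d\}$ *forbidden* if no member of $\mathcal S$ contains it. Define
$$\Delta_Nf(x,x'):=\sum_{A\subset N}(-1)^{|A|}f(x_A',x_{-A}).$$
If $f$ agrees almost everywhere with a member of $\mathcal F$, then $\Delta_Nf=0$ almost everywhere for each forbidden $N$.

Put $z_j:=\mathbf 1\{x_j\ge1/2\}$ and $z_A:=\prod_{j\in A}z_j$. Taking $x\in[0,1/2)^d$ and $x'\in[1/2,1)^d$ shows that a polynomial $\sum_Ac_Az_A$ belonging to $\mathcal F$ almost everywhere has $c_N=0$ for every forbidden $N$.

**Necessity.** Suppose that the model is falsifiable. Each kernel $R_{x,u}$ below takes finitely many values, so its average $P$ belongs to $\mathcal P$. By Proposition 1, $P$ is undetectable, and it must therefore be null.

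*Step 1: substitution.* Let $Q,Q',R\in\mathcal Q$ with $T(Q)=T(Q')$, and let $0<\lambda<1$. Choose $S\in\mathcal S$, $j\in S$ and $i\notin S$. When $z_S=1$ and $u_j<\lambda$, let $R_{x,u}$ be $Q$ or $Q'$ according as $z_i=0$ or $1$. Otherwise let $R_{x,u}=R$.

Then $T(R_{x,u})$ depends only on $(x_S,u_S)$. The set $S\cup\{i\}$ is forbidden, so the coefficient of $z_Sz_i$ in $T(P_x)$ vanishes. That is,
$$T(\lambda Q+(1-\lambda)R)=T(\lambda Q'+(1-\lambda)R). \tag{6}$$

*Step 2: $T$ is a transformed mean.* Fix $\eta_0\in I$, and put $b:=-\ell'(\eta_0,\cdot)$ and $L(Q):=\int b\,dQ$. Since $\phi(\cdot,Q)$ is nondecreasing with a unique zero, $L(Q)$ has the sign of $T(Q)-\eta_0$.

Suppose that $T(Q)=T(Q')\ne\eta_0$. Choose $R$ with $T(R)$ on the other side of $\eta_0$, and then $\lambda$ with $\lambda L(Q)+(1-\lambda)L(R)=0$. Both sides of (6) equal $\eta_0$, so $L(Q')=L(Q)$. If $T(Q)=T(Q')=\eta_0$, both values of $L$ are zero. Hence $L=\mu\circ T$ for some function $\mu$ on $I$.

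Take $Q_0,Q_1$ with $T(Q_0)<\eta_0<T(Q_1)$. For $T(Q_0)<\eta<T(Q_1)$, the weight
$$\lambda(\eta):=\frac{\phi(\eta,Q_0)}{\phi(\eta,Q_0)-\phi(\eta,Q_1)}\in(0,1)$$
satisfies $T(\{1-\lambda(\eta)\}Q_0+\lambda(\eta)Q_1)=\eta$. The map $\lambda(\cdot)$ is therefore injective, and it is also continuous and nondecreasing. Thus
$$\mu(\eta)=L(Q_0)+\lambda(\eta)\{L(Q_1)-L(Q_0)\}$$
is continuous and strictly increasing on this interval. Such intervals exhaust $I$. This settles case 1.

*Step 3: disjoint sets.* In case 2, choose $i$ and $j$ from different members of $\mathcal S$, so that $\{i,j\}$ is forbidden. Given $\eta,\eta',\eta+t,\eta'+t\in I$, choose a kernel with
$$T(R_{x,u})=\eta+(\eta'-\eta)z_j\mathbf 1\{u_j<\lambda\}+tz_i.$$
The coefficient of $z_iz_j$ in $T(P_x)$ vanishes, so
$$\mu^{-1}\{(1-\lambda)\mu(\eta+t)+\lambda\mu(\eta'+t)\}=t+\mu^{-1}\{(1-\lambda)\mu(\eta)+\lambda\mu(\eta')\}.$$
Hence $a\mapsto\mu(\mu^{-1}(a)+t)$ preserves convex combinations. It follows that
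$$\mu(\eta+t)=\alpha(t)\mu(\eta)+\beta(t)\qquad\text{whenever }\eta,\eta+t\in I.$$

Integrate this identity in $\eta$ against two smooth probability densities supported on disjoint compact subintervals of $I$. The left sides are smooth in $t$ near zero. The resulting linear system for $(\alpha,\beta)$ is nonsingular because $\mu$ is strictly increasing. So $\alpha$ and $\beta$ are smooth near zero. Differentiating at $t=0$ gives $\mu'=\alpha'(0)\mu+\beta'(0)$ on $I$, whose solutions are affine or exponential.

*Step 4: overlapping sets.* In case 3, let $S\ne S'$ share an index $j$, and take $a_0,a_1\in\mu(I)$. Choose $R_{x,u}$ with $L(R_{x,u})=a_{z_S}$ when $u_j<1/2$, and $L(R_{x,u})=a_{z_{S'\setminus S}}$ otherwise. Proposition 1 applies because $j$ belongs to both sets.

The set $S\cup S'$ is forbidden, and the coefficient of $z_{S\cup S'}$ in $T(P_x)$ is
$$\mu^{-1}(a_0)+\mu^{-1}(a_1)-2\mu^{-1}\{(a_0+a_1)/2\}.$$
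This vanishes for all $a_0,a_1$, so the continuous function $\mu^{-1}$ is affine.

**Sufficiency.** Put $m(x):=\int b\,dP_x$, which is bounded. For bounded $h$ and $k$, consider the functionals $\int hm$ and $\iint k\,m\otimes m$. Weighting observations by $b(Y)/p(X)$ gives unbiased estimators of them with variance $O(1/n)$, uniformly over $\mathcal P$. By Chebyshev's inequality, it suffices to find such a functional that vanishes on the null but not at the given alternative.

Suppose that $\mu$ is affine or that $|\mathcal S|=1$. The null then states that $m\in\mathcal F$. This is equivalent to $\Delta_Nm=0$ for all forbidden $N$: integrating out $x'$ shows that these conditions remove every forbidden term in the Hoeffding decomposition of $m$. At an alternative, some $\Delta_Nm$ is nonzero. Integrating $\Delta_N$ against the sign it takes at that alternative gives the required linear functional.

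In the remaining case the sets are disjoint, and an affine change of $b$ gives $m(x)=e^{cT(P_x)}$. The null states that $m$ is a product of positive functions of the blocks $x_S$. This is equivalent to two conditions holding almost everywhere. First, $\Delta_{\{i\}}m=0$ for each $i$ outside all the blocks. Second,
$$m(x)m(x')=m(x_S',x_{-S})\,m(x_S,x_{-S}')\qquad\text{for all }S\in\mathcal S.$$
Indeed, the second condition says that each block is independent of the remaining coordinates under the density proportional to $m$. At an alternative one of these identities fails. Integrating the difference of its two sides against its sign at that alternative gives the required functional. ∎

#### B.2.2 Proof of Theorem 2

By Proposition 3, parts (a) and (b) are statements about $\mathcal D$.

**(a)** We place each level of Lemma S3 on an increasing ramp, and then cancel the ramp.

Put $\pi_l:=\theta\kappa\,2^{-l(s-d+1)/d}$. Since $s>d-1$, we can choose $\theta=\theta(d,s)$ so that $\sum_{l\ge0}\pi_l=\kappa/(2d)$. Define $\gamma_{l,\mathbf k}:=N_l\,c_{l,\mathbf k}/\pi_l^d$. Then
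$$\|\gamma_{l,\mathbf k}\|_\infty\le\frac{C(q+1)^{d-1}\|g\|_{C^s}}{(\theta\kappa)^d}\le\frac12,$$
provided that the constant $c$ in the theorem is small enough.

The additive code $\iota(\mathbf k):=\sum_{j<d}k_jM_l^{j-1}$ is a bijection onto $\{0,\dots,N_l-1\}$. Set
$$m_l^+(x):=\sum_{\mathbf k}B_{l,\mathbf k}(x)\,\frac{\iota(\mathbf k)+\frac12+\gamma_{l,\mathbf k}(x_d)}{N_l},\qquad m_l^-(x):=\sum_{\mathbf k}B_{l,\mathbf k}(x)\Big\{1-\frac{\iota(\mathbf k)+\frac12}{N_l}\Big\}.$$

For $j<d$, use $U_j$ to draw $k_j$ with probabilities $B_{l,k_j}(x_j)$. The fraction in $m_l^+$ lies in $[0,1]$ and is nondecreasing in $\iota(\mathbf k)$, because $|\gamma_{l,\mathbf k}|\le1/2$. Extend it to real arguments by linear interpolation, keeping it constant beyond the end points. Lemma S1 then gives $m_l^+\in\mathcal D$. The same argument with index $-\iota$ gives $m_l^-\in\mathcal D$. By construction,
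$$\pi_l^d\,(m_l^++m_l^-)=\pi_l^d+g_l.$$

Fix $L$. Apply Lemma S2 with weight $\pi_l$ on each of $m_l^+$ and $m_l^-$ for $l\le L$, and the remaining weight $\pi_*$ on a function $m_*$. We obtain
$$c_1+\sum_{l\le L}g_l+\pi_*^d\,m_*\in\mathcal D\qquad\text{for every }m_*\in\mathcal D,$$
where $c_1:=c_0+\sum_{l\le L}\pi_l^d$ lies in $[0,1-\pi_*^d]$ and does not depend on $m_*$.

Since $\pi_*\ge1-\kappa/d$, we have $\pi_*^d\ge1-\kappa$ and $c_1\le\kappa$. Hence $m_*:=(m_0-c_1)/\pi_*^d$ takes values in $[0,1]$. It is a continuous nondecreasing function of an additive function, so it belongs to $\mathcal D$ by Lemma S1, with $G$ clipped to $[0,1]$. Therefore $m_0+\sum_{l\le L}g_l\in\mathcal D$. Let $L\to\infty$.

**(b)** The set $\{g\in C^s:m_0+g\in\mathcal D\}$ is closed, so it suffices to show that it contains no ball.

The cell averages of a function of the form (3) make up a table $\mathbb P(\sum_jV_{j,a_j}>0)$ with independent summands. Replace each of the $dK$ laws by the uniform law on its quantiles at levels $(i-\frac12)/M$, $i=1,\dots,M$. Each distribution function changes by at most $1/M$. Replacing one summand at a time shows that each entry of the table changes by at most $d/M$.

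The new table is determined by the positivity pattern of an additive function on a grid with $KM$ points per axis. By Lemma S4(a), all the original tables are covered by at most
$$\exp\{CKM\log(KM)\}$$
closed sup-norm balls of radius $d/M$. This finite union is closed, so it covers $\Pi_K\mathcal D$.

Suppose that the set contains a ball centred at $g_0$. By (5), there is $\epsilon>0$ such that $m_0+g_0+\epsilon b_\omega\in\mathcal D$ for all $K$ and $\omega$. These $2^{K^d}$ functions have tables at mutual distance $2\epsilon K^{-s}$. With $M=\lceil2dK^s/\epsilon\rceil$, each covering ball contains at most one of them. Hence $K^d=O(K^{1+s}\log K)$, which is false for $s<d-1$.

**(c)** Let $\epsilon$ be the stated bound on $\|g\|_\infty$. Repeat the construction in (a) with a single level, using the indicators of the $K$ intervals as the basis and $\pi=\kappa/(2d)$ as the weight. The requirement $|\gamma|\le1/2$ then holds for every table with $\|g\|_\infty\le2\epsilon$.

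Apply this to the finitely many vertices $g$ of $[-2\epsilon,2\epsilon]^{K^d}$. Take a common large truncation level in Lemma S1, and then a common large scale in Lemma S2. We obtain bounded sums $W_x^g$ as in (3), constant in $x$ on each cell, with
$$|\mathbb P(W_x^g>0)-m_0(x)-g(x)|\le\epsilon/2.$$
Only the last summand $v_d$ depends on $g$. For one sufficiently large $A$, every table $m^g(x):=\mathbb E\,\mu(AW_x^g-\sqrt A)$ is within $\epsilon$ of $m_0+g$.

For each vector $w\in\mathbb R^{K^d}$, it follows that $\max_g\langle w,m^g-m_0\rangle\ge\epsilon\sum_{\mathbf a}|w_{\mathbf a}|$. The convex hull of the $m^g$ therefore contains $m_0+[-\epsilon,\epsilon]^{K^d}$. Any point of this hull is realised by letting the label $U_d$ choose the vertex at random, which is permitted because only $v_d$ depends on it. The predictors $AW_x^g-\sqrt A$ have a common bound $B$, and Proposition 1 completes the proof. ∎

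#### B.2.3 Proof of Theorem 3

Expectations of bounded functions of $(X,Y)$ are exactly the functionals $a+\int hm$ with $h$ bounded. By the Hahn–Banach theorem, no score detects $m$ if and only if $m\in\mathcal C$, the $L^1$-closed convex hull of the null.

**(a)** For sigmoidal $\mu$, the set $\mathcal C$ contains $\mathbf 1\{f>0\}=\lim_A\mu(Af-\sqrt A)$ for every additive $f$. In particular it contains the indicator of every product set $E_1\times\dots\times E_d$. For the log link, this indicator is the limit of $\exp\{-1/A-A\sum_j\mathbf 1(x_j\notin E_j)\}$, so it again belongs to $\mathcal C$.

We first write $m_0(x)=\mathbb P(x\in E)$ for a random set $E$ with $\mathbf 1_E\in\mathcal C$. For sigmoidal $\mu$, take $E=\{x:m_0(x)>U_1\}$. For the log link, write $m_0=\bar m\prod_jw_j(x_j)$, where each $w_j>0$ has essential supremum one, so that $\bar m\le1-\kappa$. Take $E=\prod_j\{x_j:w_j(x_j)>U_j\}$ with probability $\bar m$, and $E=\emptyset$ otherwise.

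In both cases $E$ is empty with probability at least $\kappa$, and has full measure with probability at least $\operatorname{ess\,inf}m_0\ge\kappa$. Thus $m_0=\kappa+(1-2\kappa)m_1$ for some $m_1\in\mathcal C$. It remains to show that $\frac12+g/(2\kappa)\in\mathcal C$.

Let $w$ be a product of univariate $\pm1$-valued functions. Then $(1+w)/2$ is a sum of $2^{d-1}$ indicators of product sets, so $2^{-d}(1+w)\in\mathcal C$. Averaging with the constant $1-2^{-d}$ gives $\frac12+2^{-d-1}w\in\mathcal C$. Hence, for bounded $h$,
$$\sup_{m\in\mathcal C}\int h\,(m-\tfrac12)\ge2^{-d-1}\|h\|_\square,\qquad\text{where }\|h\|_\square:=\sup_w\int hw. \tag{7}$$
By multilinearity, $\|h\|_\square$ is unchanged if the factors of $w$ may take values in $[-1,1]$.

Fix $l$ and put $H_{\mathbf k}(x_d):=\int hB_{l,\mathbf k}\,dx_1\cdots dx_{d-1}$. The multilinear Khintchine inequality states that, for independent uniform signs $\epsilon_{j,k}$,
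$$\Big(\sum_{\mathbf k}H_{\mathbf k}^2\Big)^{1/2}\le2^{(d-1)/2}\,\mathbb E\Big|\sum_{\mathbf k}H_{\mathbf k}\prod_{j<d}\epsilon_{j,k_j}\Big|.$$
For fixed signs, the integral of the absolute value over $x_d$ is at most $\|h\|_\square$. To see this, take $w_j=\sum_k\epsilon_{j,k}B_{l,k}$ for $j<d$, and let $w_d$ be the sign of the sum.

Lemma S3 and the Cauchy–Schwarz inequality now give
$$\int hg\le C\|g\|_{C^s}\|h\|_\square\sum_{l\ge0}2^{-ls}N_l^{1/2}.$$
The series converges when $s>(d-1)/2$. If $\|g\|_{C^s}\le c\kappa$ with $c$ small, then $\int hg/(2\kappa)\le2^{-d-1}\|h\|_\square$ for every $h$. By (7) and the Hahn–Banach theorem, $\frac12+g/(2\kappa)\in\mathcal C$.

**(b)** Every null $m$ equals $\int_0^1\mathbf 1\{m>t\}\,dt$, and each level set is the positivity set of an additive function. For the signs in Lemma S4(b), therefore,
$$\sup_{m\in\mathcal C}\Big|\int h_\omega m\Big|\le C(K^{1-d}\log K)^{1/2}.$$
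Suppose that the closed set $\{g\in C^s:m_0+g\in\mathcal C\}$ contains a ball centred at $g_0$. Then $m_0+g_0\pm\epsilon b_\omega\in\mathcal C$ for a fixed $\epsilon>0$ and all $K$. Subtracting gives $\epsilon K^{-s}\le C(K^{1-d}\log K)^{1/2}$, which fails for large $K$ when $s<(d-1)/2$. ∎

#### B.2.4 Proof of Theorem 4

Write $a(u):=F^{-1}(\tau u)$ and $a'(u):=F^{-1}(\tau+(1-\tau)u)$.

**(a)** After absorbing a constant into $f$, we may assume that $0\le g\le\delta<\delta_\tau(F)$. For large $N$,
$$a(k/N)+\delta<a'((k-1)/N),\qquad k=1,\dots,N.$$
Otherwise a subsequential limit $u\in[0,1]$ of the offending $k/N$ would satisfy $a(u)+\delta\ge a'(u)$. This is impossible in the interior by the choice of $\delta$, and at the ends because $a(0)=-\infty$ and $a'(1)=\infty$.

Choose $c_k$ strictly between the two sides, and put $t_k(x):=F(c_k-g(x))$. Then
$$\tau k/N<t_k(x)<\tau+(1-\tau)(k-1)/N, \tag{8}$$
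with gaps bounded away from zero uniformly in $x$.

For small $\rho>0$, put $\tau_k(x):=\{\tau-\rho\,t_k(x)\}/(1-\rho)\in(0,1)$. Cut $(0,1)$ into consecutive intervals $A_1,\dots,A_N,A_1',\dots,A_N'$, where $|A_k|=\tau_k(x)/N$ and $|A_k'|=\{1-\tau_k(x)\}/N$. As $\rho\to0$, the right end of $A_k$ and the left end of $A_k'$ converge uniformly in $x$ to the two bounds in (8). So we can fix $\rho$ such that $t_k(x)$ lies between $A_k$ and $A_k'$ for all $k$ and $x$.

Let $k$ be a uniform label on $\{1,\dots,N\}$, attached to a coordinate in some $S\in\mathcal S$. Given $x$ and $k$, draw $V$ from the density
$$\rho+(1-\rho)N\,\mathbf 1_{A_k\cup A_k'}$$
on $(0,1)$, and set $Y=f(x)+g(x)+F^{-1}(V)$. These densities average to one over $k$, so we recover the given alternative. Each conditional law belongs to $\mathcal Q$, and
$$\mathbb P\{Y\le f(x)+c_k\mid x,k\}=\rho\,t_k(x)+(1-\rho)\tau_k(x)=\tau.$$
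The conditional quantile is thus $f(x)+c_k$, and Proposition 1 applies.

**(b)** Choose $u$ and $t$ with $a'(u)<t<a(u)+\delta$. Then
$$\frac{F(t)-\tau}{1-\tau}>u>\frac{F(t-\delta)}{\tau}. \tag{9}$$
Take $\omega$ from Lemma S4(b), whose bound tends to zero as $K\to\infty$ since $r<d$. Let $E:=\{h_\omega=1\}$ and $g:=\delta\mathbf 1_E$. Applying the lemma to a positive constant function shows that the measure of $E$ tends to $1/2$.

For any distribution $P$, put $G_P(x):=\mathbb P_P\{Y\le f(x)+t\mid X=x\}$ and
$$\Theta(P):=\int_{E^c}\frac{G_P-\tau}{1-\tau}-\int_E\frac{G_P}{\tau}.$$
As $p$ is known, $\Theta(P)$ is the expectation of a bounded function of one observation. At the alternative, $G_P$ equals $F(t-\delta)$ on $E$ and $F(t)$ elsewhere. By (9), $\Theta$ there tends to a positive constant as $K\to\infty$.

Under a null $P'$ with quantile function $f'\in\mathcal F$, let $A:=\{f'\le f+t\}$. Then $G_{P'}\ge\tau$ on $A$ and $G_{P'}\le\tau$ elsewhere, so
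$$\frac{G_{P'}-\tau}{1-\tau}\le\mathbf 1_A\le\frac{G_{P'}}{\tau}.$$
Hence $\Theta(P')\le-\int h_\omega\mathbf 1_A$. Since $\mathbf 1_A=1-\mathbf 1\{f'-f-t>0\}$, Lemma S4(b) shows that this bound tends to zero uniformly over the null. For large $K$, the alternative is therefore detectable. ∎
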